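# Zeroth-order Random Subspace Algorithm with Near-optimal Dimension Dependence for Non-smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard oracle complexity of minimizing a Lipschitz convex function of $n$ variables from its values is $O(n/\varepsilon^2)$. Nozawa, Poirion and Takeda attained it with a random subspace algorithm, and stated a local bound $O(\varepsilon^{-6})$ that is free of $n$. We propose an algorithm that combines a random subspace with a second subspace learned from function values. Its global bound replaces $n$ by $\min\{n,w^2/\varepsilon^2\}$, where $w\le\sqrt n$ measures the error of Gaussian smoothing at a minimizer. For small $w$, it saves a further factor of almost $\log(1/\varepsilon)$. The bound is optimal up to logarithmic factors for $n\gtrsim\varepsilon^{-2}$. For maxima of $\mathrm{poly}(1/\varepsilon)$ affine functions, the complexity is $O(\min\{n/(\varepsilon^2\log(1/\varepsilon)),\ \varepsilon^{-4}\})$, which is optimal up to a constant in the same range. We also show that the local curvature assumptions used earlier cannot give a dimension-independent complexity.

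## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex, $L$-Lipschitz and not necessarily differentiable. A point $x_0$ within distance $R$ of a minimizer $x^*$ is given, and an algorithm may request the exact value of $f$ at any point. Its oracle complexity is the number of values it needs to return $\hat x$ with $\mathbb E[f(\hat x)]-f(x^*)\le\varepsilon$. We write
$$K:=(LR/\varepsilon)^2$$
and assume $K\ge16$.

Nesterov and Spokoiny [13] approached (1) through the Gaussian smoothing $f_\mu(x):=\mathbb E[f(x+\mu z)]$, $z\sim\mathcal N(0,I_n)$. Shamir [17] showed that random smoothing with central differences needs $O(nK)$ values. For high accuracy, the method of Protasov [16] needs $O(n^2\log(n+1)\log K)$ values. Nearly matching lower bounds for minimization over a ball appeared in 2026. Kerger [10] proved $\Omega(n^2/\log n)$ for deterministic algorithms when $K$ is of order $n$. Zhang et al. [22] proved $\Omega(nK/\log K)$ for randomized algorithms when $K\le n$. Both use maxima of linear functions as hard instances.

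A substantial improvement of $O(nK)$ must therefore depend on the objective. For smooth objectives, Yue et al. [21] and Akiyama [1] replace $n$ by spectral quantities of the Hessian. For non-smooth objectives, Nozawa, Poirion and Takeda [14] combined Gaussian smoothing with random subspaces. Their Theorem 1 gives $O(n/\varepsilon^2)$ globally. From their Theorem 3 they derive, under local curvature assumptions, a local complexity $O(d^2/\varepsilon^2)$ with subspace dimension $d=\Omega(\varepsilon^{-2})$. At best this is $O(\varepsilon^{-6})$.

### 1.1 Main Contribution

We describe the objective by a number $w\ge1$, given to the algorithm, such that
$$f_{\varepsilon/(Lw)}(x^*)\le f(x^*)+\varepsilon.\tag{2}$$
The value $w=\sqrt n$ is always admissible. One can take $w=1$ for hinge-loss classification and least absolute deviations with features of norm at most $L$, and $w=\sqrt{2\log m}$ for a maximum of $m$ affine functions. The results are as follows.

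- **Upper bound (Theorem 2 and Corollary 1).** Problem (1) can be solved with
$$O\left(K\,\min\{n,\,w^2K\}\,\min\Big\{1,\frac{\log(w\log K)}{\log K}\Big\}\right)\tag{3}$$
function values. This is never worse than $O(nK)$, and it is $o(nK)$ whenever $w^2=o(n/K)$ or $w=K^{o(1)}$. For bounded $w$ it gives a global, dimension-independent complexity $o(\varepsilon^{-4})$.
- **Piecewise linear objectives (Corollary 1).** For a maximum of $K^{O(1)}$ affine functions, the complexity is
$$O\big(\min\{nK/\log K,\ K^2\}\big).\tag{4}$$
The same analysis shows that the logarithm in the lower bound of [22] cannot be removed for its hard family.
- **Optimality (Theorem 3 and Corollary 2).** Let $n\ge K$. Then (4) is optimal up to a constant once the number of pieces is a sufficiently large power of $K$. The bound (3) is optimal up to a factor $O(\log w)$ for $w^2\ge\log K$, and up to logarithmic factors for all $w$.
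- **The assumptions of [14] (Proposition 2).** Under the local curvature assumptions of [14], every algorithm needs $\Omega(n)$ values, even from a start inside the neighborhood in question. A different hypothesis, such as (2), is thus unavoidable.

We do not improve $O(nK)$ in the worst case over all convex Lipschitz functions. For $K\le n$, a factor $\log K$ remains open there.

### 1.2 Related Works on Subspaces and Variance Reduction

Optimization in a single random subspace is an established technique [20, 3], and Gaussian widths determine the size of sketches of convex programs in [15]. Running an accelerated stochastic method [11] on a smoothed objective follows [7, 8]. Evolution strategies that treat the span of earlier gradient estimates separately were proposed in [12, 5]. Their benefit comes from the gradient being close to that span, which need not happen here.

Our variance reduction comes instead from superconcentration. The standard example is the maximum of $m$ independent standard Gaussians, whose variance is of order $1/\log m$. Deriving such bounds from hypercontractivity goes back to Talagrand [18]; see Chatterjee [4]. What we add is that removing the span of a few sampled gradients forces this effect, and that condition (2) at the single point $x^*$ controls it throughout the run. Theorem 3 is a reduction to the lower bound of [22].

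### 1.3 Organization

Section 2 collects the Gaussian tools, and Section 3 describes the algorithm. Section 4 analyzes its main loop. Section 5 adds the random subspace and derives (3) and (4). Section 6 contains the lower bounds.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $B(s)$ for the closed ball of radius $s$ around the origin. The letter $z$ denotes a standard Gaussian vector of the appropriate dimension. The Gaussian width of a bounded set $\mathcal A$ is $W(\mathcal A):=\mathbb E\sup_{a\in\mathcal A}\langle a,z\rangle$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

An *$m$-piece function* is a maximum of at most $m$ affine functions, where $m\ge2$. If it is $L$-Lipschitz, we discard redundant pieces so that all slopes lie in $B(L)$.

### 2.2 Gaussian Smoothing Function

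**Lemma 1** ([13, 7]). *Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, and let $\mu>0$. Then $f_\mu$ is convex, $f\le f_\mu\le f+\mu L\sqrt n$, and*
$$\nabla f_\mu(x)=\mathbb E[\nabla f(x+\mu z)]=\mathbb E[f(x+\mu z)z]/\mu$$
*is $(L/\mu)$-Lipschitz.*

The map $\mu\mapsto f_\mu(x)-f(x)$ is convex, nonnegative and zero at $\mu=0$. Hence it is nondecreasing, and
$$f_{\lambda\mu}(x)-f(x)\le\lambda\,\big(f_\mu(x)-f(x)\big)\qquad(0\le\lambda\le1).\tag{5}$$

### 2.3 Gaussian Random Vectors

**Lemma 2.** *Let $\phi:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz.*

1. [2] *We have $\mathrm{Var}\,\phi(z)\le1$, and $\mathrm{Prob}(\phi(z)\ge\mathbb E\phi(z)+s)\le e^{-s^2/2}$ for $s\ge0$.*
2. (Sudakov's inequality [19]) *For $s>0$, every nonempty bounded set $\mathcal A$ contains an $s$-net $\mathcal S$ with $\log|\mathcal S|\le CW(\mathcal A)^2/s^2$.*
3. (Hypercontractivity [9]) *If $q$ is a polynomial of degree at most $D$ and $p\ge2$, then $\|q(z)\|_{L^p}\le p^{D/2}\|q(z)\|_{L^2}$.*
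4. *For every orthogonal projection $\Pi$,*
$$\mathbb E[\phi(z)^2\|\Pi z\|^2]\le2\,\mathrm{rank}(\Pi)\,\mathbb E[\phi(z)^2]+4.\tag{6}$$

*Proof of Lemma 2.4.* Let $X$ be the left-hand side of (6). Gaussian integration by parts gives
$$X=\mathrm{rank}(\Pi)\,\mathbb E[\phi^2]+2\,\mathbb E[\phi\langle\nabla\phi,\Pi z\rangle]\le\mathrm{rank}(\Pi)\,\mathbb E[\phi^2]+X/2+2.\qquad\square$$

The next lemma is the source of the logarithmic gain. It bounds a central difference taken in a subspace on which the gradient has no dominant direction.

**Lemma 3.** *Let $F:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz and $G:=\nabla F(z)$. For an orthogonal projection $\Pi$, put*
$$\phi(z):=\tfrac12\big(F(z)-F(z-2\Pi z)\big),\qquad \sigma^2:=\|\Pi\,\mathbb E[GG^\top]\,\Pi\|_{\rm op}.$$
*Then, for every finite nonempty $\mathcal S\subset B(1)$ and all real $p\ge2$ and $D>0$,*
$$\mathbb E[\phi(z)^2]\le\frac1D+\mathbb E[\mathrm{dist}(G,\mathcal S)^2]+2|\mathcal S|^{1/p}p^{D/2}\sigma.$$

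*Proof.* Rotate the coordinates so that $\Pi$ projects onto those in a set $I$. Expand $F=\sum_\beta c_\beta H_\beta$ in orthonormal Hermite polynomials, and let $|\beta|_I:=\sum_{i\in I}\beta_i$. The reflection $z\mapsto z-2\Pi z$ multiplies $H_\beta$ by $(-1)^{|\beta|_I}$, so
$$\mathbb E[\phi^2]=\sum_{|\beta|_I\text{ odd}}c_\beta^2.$$
Let $V$ be the part of degree at most $D$ in the Hermite expansion of $\Pi G$. From $\partial_iH_\beta=\sqrt{\beta_i}\,H_{\beta-e_i}$ we get
$$\sum_\beta|\beta|c_\beta^2=\mathbb E\|G\|^2\le1,\qquad \mathbb E\|V\|^2=\sum_{|\beta|\le D+1}|\beta|_I\,c_\beta^2.$$
Splitting the sum for $\mathbb E[\phi^2]$ at degree $D$ gives $\mathbb E[\phi^2]\le1/D+\mathbb E\|V\|^2$.

Truncation is an orthogonal projection in $L^2$, and $\Pi V=V$. Replacing $G$ by a nearest point of $\mathcal S$, we therefore obtain
$$\mathbb E\|V\|^2=\mathbb E\langle G,V\rangle\le\tfrac12\mathbb E[\mathrm{dist}(G,\mathcal S)^2]+\tfrac12\mathbb E\|V\|^2+\mathbb E\max_{a\in\mathcal S}|\langle a,V\rangle|.$$
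For $a\in\mathcal S$, the polynomial $\langle a,V\rangle$ is a truncation of $\langle\Pi a,G\rangle$, so its $L^2$ norm is at most $\sigma$. By Lemma 2.3,
$$\mathbb E\max_{a\in\mathcal S}|\langle a,V\rangle|\le\Big(\sum_{a\in\mathcal S}\mathbb E|\langle a,V\rangle|^p\Big)^{1/p}\le|\mathcal S|^{1/p}p^{D/2}\sigma.$$
Rearranging proves the lemma. $\square$

## 3 Proposed Algorithm

We first construct an estimator of $\nabla h_\mu(y)$ for a convex $1$-Lipschitz function $h$ on $\mathbb R^d$. It samples $r$ approximate gradients, and then takes separate central differences in their span and in its orthogonal complement. For $r=0$ it is the usual central-difference estimator.

> **Algorithm 1 (gradient estimator).** Input: $h,y,\mu,r,b$.
>
> 1. Let $F(z):=h(y+\mu z)/\mu$.
> 2. For $j=1,\dots,r$, sample $z_j\sim\mathcal N(0,I_d)$ and compute $\tilde G_j:=\sum_{i=1}^d\tau^{-1}\big(F(z_j+\tau e_i)-F(z_j)\big)e_i$, where $\tau:=1/(d\sqrt r)$.
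> 3. Let $\bar\Pi$ be the orthogonal projection onto $\mathrm{span}\{\tilde G_1,\dots,\tilde G_r\}$, and let $\Pi:=I_d-\bar\Pi$.
> 4. Return the average $g$, over $b$ new independent samples $z$, of
> $$\frac{F(z)-F(z-2\Pi z)}2\,\Pi z+\frac{F(z)-F(z-2\bar\Pi z)}2\,\bar\Pi z.\tag{7}$$

One call uses $r(d+1)+3b$ function values.

**Lemma 4.** *Let $h$ be convex and $1$-Lipschitz. Put $\xi:=g-\nabla h_\mu(y)$ and $G:=\nabla h(y+\mu z)$. Then $\mathbb E\xi=0$ and*
$$b\,\mathbb E\|\xi\|^2\le2d+8.\tag{8}$$
*If $r\ge2$, then every finite nonempty $\mathcal S\subset B(1)$ satisfies*
$$b\,\mathbb E\|\xi\|^2\le Cd\,\frac{\log(2+\log|\mathcal S|/\log r)}{\log r}+2d\,\mathbb E[\mathrm{dist}(G,\mathcal S)^2]+2r+8.\tag{9}$$

*Proof.* Condition on $\Pi$ and write (7) as $\phi(z)\Pi z+\bar\phi(z)\bar\Pi z$. Both reflections preserve the law of $z$, so (7) has mean $\mathbb E[F(z)z]=\nabla h_\mu(y)$. The functions $\phi,\bar\phi$ are $1$-Lipschitz with mean zero, so their second moments are at most $1$. The two terms of (7) are orthogonal, and (6) gives
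$$b\,\mathbb E[\|\xi\|^2\mid\Pi]\le2\,\mathrm{rank}(\Pi)\,\mathbb E[\phi^2\mid\Pi]+2\,\mathrm{rank}(\bar\Pi)+8.\tag{10}$$
This proves (8).

Next we bound the quantity $\sigma$ of Lemma 3. Let $G_j:=\nabla F(z_j)$. By convexity, each coordinate of $\tilde G_j-G_j$ is nonnegative. By Lemma 1, the smoothing $F_1$ has a $1$-Lipschitz gradient, so the $i$-th coordinate has mean
$$\frac{F_1(\tau e_i)-F_1(0)}\tau-\partial_iF_1(0)\le\frac\tau2.$$
Hence $\mathbb E\|\tilde G_j-G_j\|\le d\tau/2=1/(2\sqrt r)$. Since $\Pi\tilde G_j=0$ and $\|G_j\|\le1$, we also have $\|\Pi G_j\|^2\le\|\tilde G_j-G_j\|$. Moreover,
$$\sigma^2\le\Big\|\mathbb E[GG^\top]-\frac1r\sum_jG_jG_j^\top\Big\|_{\rm F}+\frac1r\sum_j\|\Pi G_j\|^2.$$
By independence, the Frobenius norm on the right has second moment at most $1/r$. Thus $\mathbb E[\sigma^2]\le\frac32r^{-1/2}$, and $2\,\mathbb E\sigma\le3r^{-1/4}$.

Apply Lemma 3 with $p:=2+16\log|\mathcal S|/\log r$ and $D:=\log r/(8\log p)$. Then $|\mathcal S|^{1/p}\le r^{1/16}$ and $p^{D/2}=r^{1/16}$. Averaging over $\Pi$ gives
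$$\mathbb E[\phi^2]\le\frac{8\log p}{\log r}+\mathbb E[\mathrm{dist}(G,\mathcal S)^2]+3r^{-1/8}.$$
Since $r^{-1/8}\le8/\log r$, inequality (9) follows from (10). $\square$

For the main algorithm, we replace $f$ by $x\mapsto f(x_0+Rx)/(LR)$ and $\varepsilon$ by $\varepsilon/(LR)$. This preserves $K$ and (2). We may thus take $x_0=0$, $L=R=1$ and $K=\varepsilon^{-2}$.

A parameter $\theta$ represents the variance reduction. In general we use
$$\theta:=\min\Big\{1,\frac{\log(w\log K)}{\log K}\Big\}.\tag{11}$$
For $m$-piece functions, with $1\le w\le\sqrt{2\log m}$, we may instead use
$$\theta:=\min\Big\{1,\frac{\log(2+\log m/\log K)}{\log K}\Big\}.\tag{12}$$
Both choices satisfy
$$\theta\ge c/\log K,\qquad\text{and}\qquad\theta\ge c\ \text{ if }w>K^{1/4}.\tag{13}$$
The remaining parameters are
$$\mu:=\frac{\varepsilon}{64w},\quad T:=\Big\lceil\sqrt{\tfrac8{\mu\varepsilon}}\Big\rceil,\quad b:=\Big\lceil\frac{C_1\theta dK}T\Big\rceil,\quad r:=\begin{cases}\lceil K^{1/4}\rceil&(w\le K^{1/4}),\\0&(w>K^{1/4}),\end{cases}\tag{14}$$
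together with $\alpha_t:=\mu t/4$ and $A_t:=\alpha_1+\dots+\alpha_t=\mu t(t+1)/8$. The absolute constant $C_1$ is fixed in the proof of Theorem 1.

> **Algorithm 2 (accelerated random subspace method).** Input: $\varepsilon$, $w\in[1,\sqrt n]$, $\theta$.
>
> 1. Let $d:=\min\{n,\lceil256w^2K\rceil\}$. If $d=n$, let $Q:=I_n$. Otherwise, sample $Q\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/d)$ entries. Let $h(u):=f(Qu)/13$.
> 2. Let $u_0=v_0:=0\in\mathbb R^d$. For $t=1,\dots,T$:
>    - $y_t:=(A_{t-1}u_{t-1}+\alpha_tv_{t-1})/A_t$;
>    - $g_t:=$ the output of Algorithm 1 for $(h,y_t,\mu,r,b)$;
>    - $v_t:=$ the projection of $v_{t-1}-\alpha_tg_t$ onto $B(2)$;
>    - $u_t:=(A_{t-1}u_{t-1}+\alpha_tv_t)/A_t$.
> 3. Return the point $\hat x\in\{0,Qu_T\}$ with the smaller value of $f$.

Unlike in [14], the random matrix is drawn only once. We have $T\le C\sqrt{wK}$, and hence $Tr\le CK^{7/8}$. By (13) and $w\le d$, the number of function values is at most
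$$T\big(r(d+1)+3b\big)+2\le C\theta dK.\tag{15}$$

## 4 Global Convergence

This section analyzes Step 2 of Algorithm 2 for an arbitrary convex Lipschitz function. The smoothing error enters only at the point with which the output is compared.

**Theorem 1.** *Let $d\ge\sqrt K$ and $w\ge1$, and let $h:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. Run Step 2 of Algorithm 2 on $h$ with the parameters (11) and (14). Then, for every $u\in B(2)$,*
$$\mathbb E[h(u_T)]\le h(u)+3\varepsilon+2\Gamma,\qquad\text{where }\Gamma:=h_{2\mu}(u)-h(u).$$
*If $h$ is an $m$-piece function and $w\le\sqrt{2\log m}$, the same holds with (12) in place of (11).*

*Proof.* Define
$$\ell_t(v):=h_\mu(y_t)+\langle\nabla h_\mu(y_t),v-y_t\rangle,\qquad\xi_t:=g_t-\nabla h_\mu(y_t),\qquad\delta_t:=h_{2\mu}(u)-\ell_t(u).$$
Since $\ell_t\le h_\mu\le h_{2\mu}$, we have $\delta_t\ge0$.

*Step 1: the accelerated recursion.* We follow the argument of [11], but keep the terms $\delta_t$. We have $u_t-y_t=\alpha_t(v_t-v_{t-1})/A_t$ and $\alpha_t^2/(2\mu A_t)\le1/4$. Smoothness and convexity of $h_\mu$ give
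$$A_th_\mu(u_t)\le A_{t-1}h_\mu(u_{t-1})+\alpha_t\ell_t(v_t)+\tfrac14\|v_t-v_{t-1}\|^2.$$
Here $\ell_t(v_t)=\ell_t(u)+\langle g_t-\xi_t,v_t-u\rangle$. The optimality condition of the projection and Young's inequality give
$$\alpha_t\langle g_t,v_t-u\rangle\le\tfrac12\|v_{t-1}-u\|^2-\tfrac12\|v_t-u\|^2-\tfrac12\|v_t-v_{t-1}\|^2,$$
$$-\alpha_t\langle\xi_t,v_t-u\rangle\le-\alpha_t\langle\xi_t,v_{t-1}-u\rangle+\alpha_t^2\|\xi_t\|^2+\tfrac14\|v_t-v_{t-1}\|^2.$$
Add the three inequalities and sum over $t$. The vector $\xi_t$ has conditional mean zero, $h\le h_\mu$, and $\frac12\|v_0-u\|^2\le2$. Therefore
$$A_T\big(\mathbb E[h(u_T)]-h_{2\mu}(u)\big)\le2+\sum_{t=1}^T\mathbb E\big[\alpha_t^2\|\xi_t\|^2-\alpha_t\delta_t\big].\tag{16}$$

*Step 2: the variance.* Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ iterations. We claim that
$$b\,\mathbb E_t\|\xi_t\|^2\le C_2\,\theta d\,\frac{\varepsilon+\Gamma+\delta_t}\varepsilon\tag{17}$$
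for an absolute constant $C_2$ that does not depend on $C_1$.

If $r=0$ or $\theta=1$, this follows from (8) and (13). Otherwise we use (9). With $\Lambda:=\log K$, we have $r\ge2$, $\log r\ge\Lambda/4$ and $2r+8\le Cd/\Lambda\le C\theta d$. For an $m$-piece function and the choice (12), let $\mathcal S$ be the set of slopes. The distance term in (9) then vanishes, and (17) follows.

For the choice (11), put $\gamma:=(\varepsilon+\Gamma)/\varepsilon$ and $\Delta:=\gamma\varepsilon\Lambda$. Consider the set of approximate subgradients
$$\mathcal A:=\{a\in B(1):\ h(v)\ge h(u)+\langle a,v-u\rangle-\Delta\ \text{ for all }v\}.$$
Taking $v=u+2\mu z$ shows that $2\mu W(\mathcal A)\le\Gamma+\Delta\le2\Delta$. Hence $W(\mathcal A)\le64w\gamma\Lambda$. By Lemma 2.2, $\mathcal A$ contains a $\Lambda^{-1/2}$-net $\mathcal S$ with $\log|\mathcal S|\le Cw^2\gamma^2\Lambda^3$. For this net, the first term on the right of (9) is at most
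$$Cd\log(w\gamma\Lambda)/\Lambda\le C\theta d\gamma.$$

It remains to bound the distance term. Let $G:=\nabla h(y_t+\mu z)$, and consider the random affine minorant of $h$
$$\ell^z(v):=h(y_t+\mu z)+\langle G,v-y_t-\mu z\rangle.$$
The variable $X:=h(u)-\ell^z(u)$ is nonnegative, and $X\le\Delta$ implies $G\in\mathcal A$. By Lemma 1,
$$\mathbb E_t[\ell^z(u)]=\ell_t(u)-\mu\,\mathbb E_t\langle G,z\rangle,\qquad\mathbb E_t[\ell^z(u+2\mu z)]=\ell_t(u)+\mu\,\mathbb E_t\langle G,z\rangle.$$
The second expectation is at most $h_{2\mu}(u)$, so $\mu\,\mathbb E_t\langle G,z\rangle\le\delta_t$. The first identity now gives $\mathbb E_tX\le2\delta_t$. By Markov's inequality,
$$\mathbb E_t[\mathrm{dist}(G,\mathcal S)^2]\le\frac1\Lambda+4\cdot\frac{2\delta_t}\Delta\le\frac1\Lambda\Big(1+\frac{8\delta_t}\varepsilon\Big).$$
Together with (13), this proves (17).

*Step 3: cancellation.* Set $C_1:=8C_2$. We have $\alpha_t\le\mu T/4$, $\theta d/b\le T\varepsilon^2/C_1$ and $\mu\varepsilon T^2\le32$. Thus (17) implies
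$$\alpha_t^2\,\mathbb E_t\|\xi_t\|^2\le\alpha_t(\varepsilon+\Gamma+\delta_t).$$
The terms $\delta_t$ cancel in (16). Since $A_T\ge1/\varepsilon$, we conclude that $\mathbb E[h(u_T)]-h_{2\mu}(u)\le3\varepsilon+\Gamma$. $\square$

**Remark 1.** Theorem 1 also covers minimization over a ball. For an $m$-piece function and $w=\sqrt{2\log m}$, we have $\Gamma\le2\mu w\le\varepsilon$; see the proof of Proposition 1. If $m=K^{O(1)}$ and $d\ge K$, then $O(dK/\log K)$ values suffice. The hard functions of [22] are of this type. They are positively homogeneous, so queries outside the ball can be simulated inside it. The lower bound of [22] is therefore tight for that family, including its logarithm.

## 5 Dimension-independent Convergence

### 5.1 Assumptions

We state the assumptions in the original units.

**Assumption 1.** The function $f$ is convex and $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

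**Assumption 2.** This minimizer and the number $w\ge1$ satisfy (2).

By (5), Assumption 2 remains true when $\varepsilon$ decreases or $w$ increases.

**Proposition 1.** *Under Assumption 1, the following values of $w$ satisfy Assumption 2.*

1. *$w=\sqrt n$, for every $f$.*
2. *$w=\max\{1,W(\mathcal A)/L\}$, if all subgradients of $f$ lie in $\mathcal A$.*
3. *$w=\sqrt{2\log m}$, if $f$ is an $m$-piece function.*
4. *$w=1$, if $f$ is an average of functions $\varphi_i(\langle a_i,x\rangle)$ with $1$-Lipschitz $\varphi_i$ and $\|a_i\|\le L$.*

*Proof.* It suffices to show that $f_\nu-f\le\nu Lw$ for all $\nu>0$. Item 1 is in Lemma 1. Item 2 follows from $f(x+\nu z)-f(x)\le\nu\langle a,z\rangle$ for $a\in\partial f(x+\nu z)$. Item 3 follows in the same way, because the convex hull of $m$ points of $B(L)$ has width at most $L\sqrt{2\log m}$. Item 4 follows from $\mathbb E|\langle a_i,z\rangle|\le L$. $\square$

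Item 4 places no condition on the number or the rank of the vectors $a_i$.

### 5.2 Theoretical Guarantees

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $x_0=0$, $L=R=1$ and $w\le\sqrt n$, and that $n\ge\sqrt K$. Then Algorithm 2 with the choice (11) satisfies*
$$\mathbb E[f(\hat x)]-f(x^*)\le C_0\,\varepsilon$$
*for an absolute constant $C_0\ge1$. If $f$ is an $m$-piece function and $w\le\sqrt{2\log m}$, the same holds with the choice (12).*

*Proof.* Adding a constant to $f$ does not affect the algorithm, so let $f(x^*)=0$. Then $h\ge0$ and $f(\hat x)\le f(0)\le1$. If $d=n$, apply Theorem 1 with $u=x^*$, for which $h(u)=0$ and $\Gamma\le\varepsilon$.

From now on let $d<n$. Then $256w^2K\le d\le257w^2K$, and Assumption 2 gives
$$\mu\sqrt d\le\tfrac13,\qquad f_\nu(x^*)\le\varepsilon\quad\text{for }0\le\nu\le16/\sqrt d.\tag{18}$$
The norm of $Q$ is of order $\sqrt{n/d}$, so $h$ need not be $1$-Lipschitz everywhere. We first show that it is so on the region that the algorithm visits.

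*Step 1: the Lipschitz constant.* Scale a $\frac12$-net of the unit sphere of $\mathbb R^d$ by $16$. This gives at most $5^d$ points of norm $16$ whose convex hull contains $B(8)$. For each such point $v$, the vector $Qv$ has the law of $16z/\sqrt d$. By (18), $\mathbb E[f(Qv)]\le\|x^*\|+\varepsilon\le2$. By Lemma 2.1, $\mathrm{Prob}(f(Qv)>50)\le e^{-9d/2}$. By convexity, the event
$$\mathcal E_1:=\{0\le h\le4\text{ on }B(8)\}$$
therefore fails with probability at most $5^de^{-9d/2}\le e^{-2d}$.

On $\mathcal E_1$, all subgradients of $h$ at points of $B(4)$ have norm at most $1$. Let $\tilde h$ be the supremum of the affine minorants of $h$ that touch $h$ in $B(4)$. Then $\tilde h$ is convex and $1$-Lipschitz, $\tilde h\le h$, and $\tilde h=h$ on $B(4)$. If $f$ is an $m$-piece function, then so is $\tilde h$, since it is the maximum of the pieces of $h$ that are active somewhere in $B(4)$.

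*Step 2: a comparison point.* Write $x^*=\|x^*\|e$ with $\|e\|=1$. The vector $q:=Q^\top e$ and the matrix $Q':=(I_n-ee^\top)Q$ are independent. By Chebyshev's inequality for $\|q\|^2$, the event $\mathcal E_2:=\{\frac12\le\|q\|\le2\}$ fails with probability at most $4/d$. On $\mathcal E_2$, the point $u^*:=\|x^*\|\,q/\|q\|^2$ lies in $B(2)$, and
$$Q(u^*+v)=x^*+\langle q,v\rangle e+Q'(u^*+v)\qquad\text{for all }v.$$
Fix such a $q$ and a vector $v\in B(2)$. Then $Q'(u^*+v)$ is centered Gaussian with covariance $\nu^2(I_n-ee^\top)$, where $\nu\le4/\sqrt d$. Adding independent centered noise along $e$ cannot decrease the mean of a convex function. So (18) gives
$$\mathbb E_{Q'}[f(Q(u^*+v))]\le|\langle q,v\rangle|+\varepsilon.$$

Let $\bar z$ be the projection of $z$ onto $B(2\sqrt d)$. Then $2\mu\bar z\in B(2)$ and $\mathbb E_z|\langle q,\bar z\rangle|\le2$. Also $\mathbb E\|z-\bar z\|\le(\mathrm{Var}\|z\|)^{1/2}\le1$. Put $\mathcal E:=\mathcal E_1\cap\mathcal E_2$. Using the Lipschitz property of $\tilde h$, then $\tilde h\le h$ and $h\ge0$, we obtain
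$$\mathbb E[\mathbf 1_{\mathcal E}\,\tilde h_{2\mu}(u^*)]\le2\mu+\mathbb E[\mathbf 1_{\mathcal E_2}\,h(u^*+2\mu\bar z)]\le2\mu+\frac{4\mu+\varepsilon}{13}\le\varepsilon.\tag{19}$$

*Step 3: coupling.* On $\mathcal E$, run Step 2 of Algorithm 2 on $\tilde h$ with the same Gaussian samples, and call the result $\tilde u_T$. Apply Theorem 1 conditionally on $Q$. Since $\tilde h(u^*)\ge0$, inequality (19) gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,\tilde h(\tilde u_T)]\le3\varepsilon+2\,\mathbb E[\mathbf 1_{\mathcal E}\,\tilde h_{2\mu}(u^*)]\le5\varepsilon.$$
Moreover, $\tilde h(\tilde u_T)=h(\tilde u_T)\ge0$, because $\tilde u_T\in B(2)$.

Let $\mathcal E_3$ be the event that all $T(r+b)$ Gaussian samples have norm at most $2\sqrt d$. By Lemma 2.1, (15) and $K\le d$, it fails with probability at most $Cd^2e^{-d/2}\le C/d$. On $\mathcal E\cap\mathcal E_3$, every query of either run has norm at most $2+\mu(2\sqrt d+1)\le4$. The two runs then coincide. Off this event we use $f(\hat x)\le1$. Since $1/d\le\varepsilon$,
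$$\mathbb E[f(\hat x)]\le13\cdot5\varepsilon+e^{-2d}+4/d+C/d\le C_0\varepsilon.\qquad\square$$

**Corollary 1.** *Under Assumptions 1 and 2, the oracle complexity of (1) is at most (3). For $m$-piece functions satisfying Assumption 1, it is*
$$O\left(K\,\min\{n,\,K\log m\}\,\min\Big\{1,\frac{\log(2+\log m/\log K)}{\log K}\Big\}\right).$$
*For $m=K^{O(1)}$, this is at most (4).*

*Proof.* By Proposition 1, we may replace $w$ by $\min\{w,\sqrt n\}$, and we may take $w=\min\{\sqrt{2\log m},\sqrt n\}$ for $m$-piece functions. If $n\ge C_0\sqrt K$, apply Theorem 2 with accuracy $\varepsilon/C_0$. This changes $K$, $d$ and $\theta$ by constant factors, so (15) gives both bounds.

If $n<C_0\sqrt K$, apply the method of [16] on the ball of radius $R$ around $x_0$. It uses $O(n^2\log(n+1)\log K)$ values, which is $O(nK/\log K)$ in this range and hence within both bounds. $\square$

**Remark 2.** When $d<n$, the output may lie at distance of order $R\sqrt{n/d}$ from $x_0$. This is allowed because (1), like the problem in [14], is unconstrained. Over a ball, the lower bound of [22] grows linearly in $n$ even for functions with $O(K)$ pieces.

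## 6 Lower Bounds

### 6.1 Optimality of the Oracle Complexity

We use the main theorem of Zhang et al. in the distributional form in which it is proved.

**Lemma 5** ([22, Theorem 6 and Section 3.2]; see also [6, Appendix K.3]). *There are absolute constants $c_0\in(0,1)$ and $k_0\ge2$ such that the following holds for all integers $k,d$ with $k_0\le k\le c_0d$. Let $a_1,\dots,a_k$ be independent $\mathcal N(0,I_d/d)$ vectors conditioned to lie in $B(2)$, and let $g(u):=\max_i\langle a_i,u\rangle$. If a randomized algorithm evaluates $g$ at no more than $c_0dk/\log k$ points of $B(1)$ and returns $\hat u\in B(1)$, then*
$$\mathrm{Prob}\Big(g(\hat u)>\min_{B(1)}g+c_0/\sqrt k\Big)\ge c_0.$$

To remove the constraint, we add a small multiple of a polyhedral approximation of the norm. The number of available pieces limits the dimension in which this can be done.

**Theorem 3.** *There is an absolute constant $C_3$ with the following property. Let $n\ge K\ge C_3$ and $m\ge K^{C_3}$. Suppose that a randomized algorithm uses at most $N$ function values and has expected error at most $\varepsilon$ on every $m$-piece function satisfying Assumption 1. Then*
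$$N\ge c\,\frac{K\min\{n,\,K\log m\}}{\log K}.$$

*Proof.* Fix an integer $J$ with $64/(c_0J)^2\le c_0/4$ and $2^{-J}\le c_0/4$, and let $\eta:=1/(J+1)$. By scaling, assume $x_0=0$, $R=1$ and $L=2J+2$. Define
$$k:=\Big\lfloor\frac{c_0^2K}{64L^2}\Big\rfloor,\quad\delta:=\frac{c_0}{4\sqrt k},\quad M:=\Big\lfloor\min\Big\{\frac{m-1}k,e^n\Big\}\Big\rfloor,\quad d:=\min\{n,\lfloor k\log M\rfloor\}.$$
Then $\delta\ge2\varepsilon$. For large $C_3$, we have $k_0\le k\le c_0d$, $K^{4/\eta}\le M\le e^d$ and $d\ge c\min\{n,K\log m\}$. We also have $M^\eta\ge(K\log M)^2\ge d^2$.

Let $g$ be as in Lemma 5, let $u^*$ minimize it over $B(1)$, and put $\kappa:=-g(u^*)\ge0$. With $\bar a:=\frac1k\sum_ia_i$, we have $g(u)\ge\langle\bar a,u\rangle$, so $\kappa\le\|\bar a\|$. Since $\mathbb E\|\bar a\|^2\le4/k$, Markov's inequality gives $\mathrm{Prob}(\kappa>J\delta)\le c_0/4$.

*Step 1: a polyhedral approximation of the norm.* Sample standard Gaussian vectors $z_1,\dots,z_M\in\mathbb R^d$, independently of each other and of $g$. Let $t:=\sqrt{2\log M}$. Fix a $1/(4\sqrt d)$-net of the unit sphere with at most $(9d)^d$ points. Consider three events.

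- All $j$ satisfy $\|z_j\|\le4\sqrt d$. This fails with probability at most $Me^{-9d/2}\le e^{-d}$.
- All $j$ satisfy $\langle z_j,u^*\rangle\le t$. This fails with probability at most $Me^{-t^2/2}/t=1/t$.
- Every net point $v$ satisfies $\max_j\langle z_j,v\rangle\ge(1-\eta)t+1$. For large $M$, a standard normal variable exceeds this level with probability at least $M^{-(1-\eta)}$, because $(1-\eta)^2<1-\eta$. So this event fails with probability at most $(9d)^d\exp(-M^\eta)\le(9d)^de^{-d^2}$.

For large $C_3$, all three hold with probability at least $1-c_0/4$. In that case, the function $\rho(u):=\max_j\langle z_j,u\rangle/((1-\eta)t)$ satisfies
$$\rho(u)\ge\|u\|\ \text{ for all }u,\qquad\rho(u^*)\le1+1/J,\tag{20}$$
and its Lipschitz constant is at most $8\sqrt d/t\le6\sqrt k$.

*Step 2: the reduction.* For $s=1,\dots,J$, define
$$f^{(s)}(u):=\max\{g(u)+s\delta\rho(u),\ -2\delta\},$$
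viewed as a function of the first $d$ coordinates of $\mathbb R^n$. It has at most $kM+1\le m$ pieces, and it is $L$-Lipschitz on the event of Step 1. By homogeneity of $g$, any value of $f^{(s)}$ can be computed from one value of $g$ in $B(1)$.

Run the given algorithm $J$ times on each $f^{(s)}$, allowing $N$ values per run. Keep the first $d$ coordinates of each output, and normalize them to unit length if they are nonzero. Among these points and the origin, return one with the smallest value of $g$. This procedure uses at most $J^2(N+1)$ values of $g$.

Suppose that $\kappa\le J\delta$ and that the event of Step 1 holds. If $\kappa<4\delta$, the origin has error at most $4\delta$. Otherwise, let $s:=\lfloor\kappa/\delta\rfloor-3\in[1,J]$. By (20),
$$g(u^*)+s\delta\rho(u^*)\le-\kappa+(s+1)\delta\le-2\delta.$$
So $u^*$ minimizes $f^{(s)}$, with value $-2\delta$, and Assumption 1 holds. By Markov's inequality, each run on $f^{(s)}$ returns a point $u$ with $f^{(s)}(u)<0$ with probability at least $1/2$. By (20), such a point is nonzero and satisfies
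$$g(u/\|u\|)<-s\delta\le-\kappa+4\delta.$$

The error of the procedure thus exceeds $4\delta=c_0/\sqrt k$ with probability at most $c_0/4+c_0/4+2^{-J}<c_0$. Lemma 5 forces $J^2(N+1)>c_0dk/\log k$, which proves the theorem. $\square$

By Corollary 1 and Theorem 3, the oracle complexity of $m$-piece functions is
$$\Theta\big(\min\{nK/\log K,\ K^2\}\big)\qquad\text{for }n\ge K\ge C_3\text{ and }K^{C_3}\le m\le K^{O(1)}.$$

**Corollary 2.** *Let $n\ge K\ge C$ and $w\ge1$. The oracle complexity of (1) under Assumptions 1 and 2 is at least*
$$c\,\frac{K\min\{n,\,w^2K\}}{\log K}\,\min\Big\{1,\frac{w^2}{\log K}\Big\}.$$

*Proof.* Let $m:=\lceil\max\{K^{C_3},e^{w^2/2}\}\rceil$ and $L':=Lw/\sqrt{2\log m}\le L$. Every $L'$-Lipschitz $m$-piece function satisfies $f_\nu-f\le\nu Lw$, and hence (2). The number $K':=(L'R/\varepsilon)^2$ satisfies
$$K'\log m=w^2K/2,\qquad cK\min\{1,w^2/\log K\}\le K'\le K.$$
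Apply Theorem 3 with $L'$ and $K'$. $\square$

### 6.2 Local Curvature Assumptions

Assumption 3 of [14] concerns a neighborhood $B^*$ of $x^*$ and a matrix field $\tilde H$. On $B^*$, it requires relative convexity and relative smoothness with respect to $\tilde H$, with constants $\tau$ and $\tilde L$. It also requires a fixed fraction of the eigenvalues of $\tilde H$ to be at least $\bar\lambda>0$.

For $\|v\|=1/2$, consider the convex $1$-Lipschitz function
$$f^v(x):=\begin{cases}\frac12\|x-v\|^2&(\|x-v\|\le1),\\ \|x-v\|-\frac12&(\|x-v\|>1).\end{cases}$$
It meets these requirements with $B^*=v+B(1)$, $\tilde H=I_n$ and $\tau=\tilde L=\bar\lambda=1$. The starting point $x_0=0$ lies in $B^*$.

**Proposition 2.** *For every randomized algorithm using $N\le n/2$ function values, there is a vector $v$ with $\|v\|=1/2$ such that $\mathbb E[f^v(\hat x)]-\min f^v\ge1/16$.*

*Proof.* Let $v$ be uniform on the sphere of radius $1/2$, and fix the randomness of the algorithm. Projecting $\hat x$ onto $B(1/2)$ does not increase $f^v(\hat x)$. So we may assume that $f^v(\hat x)=\frac12\|\hat x-v\|^2$.

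The value $f^v(x)$ is determined by $x$ and $\langle x,v\rangle$. By orthogonalizing the queries, we may assume that the algorithm observes the components of $v$ along $N$ adaptively chosen orthonormal vectors. By rotational invariance and induction, these observations are distributed as the first $N$ coordinates of $v$. Given them, the remaining component $v'$ is uniform on a sphere centered at the origin. Hence
$$\mathbb E\|\hat x-v\|^2\ge\mathbb E\|v'\|^2=\tfrac14(1-N/n)\ge\tfrac18.\qquad\square$$

Thus these assumptions and a start in $B^*$ do not imply a complexity independent of $n$. Theorem 3 of [14] also supposes that all iterates remain in $B^*$, but Proposition 2 holds wherever the iterates lie. In the proof given in the arXiv version of [14], the local convexity inequality is applied near the point $x_k-n^{-1/2}P_kP_k^\top(x_k-x^*)$, where $P_k$ is an $n\times d$ standard Gaussian matrix. This point is at distance of order $\sqrt d\,\|x_k-x^*\|$ from $x^*$, and it need not belong to $B^*$.

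## 7 Conclusion

For $n\ge K$, the smoothing error at a minimizer determines the worst-case oracle complexity of unconstrained non-smooth convex optimization up to logarithmic factors. A single random subspace reduces the dimension to the order of $\min\{n,w^2K\}$, and a learned subspace reduces the variance of central differences. For piecewise linear objectives with polynomially many pieces, the two reductions give the exact order of the complexity.

Two questions remain open. The first is whether the factor $\log(w\log K)$ in (3) can be removed when $w$ is at most a small power of $K$. The second is where the worst case over all convex Lipschitz functions lies between $nK/\log K$ and $nK$. By Remark 1, a stronger lower bound cannot come from maxima of $K^{O(1)}$ affine functions.
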